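\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lev}{\operatorname{lev}}

\title{Markov moves for graphs with few Forman--Ricci curvature values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

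\begin{abstract}
The Forman--Ricci curvature of an edge is determined by the degrees of its endpoints. Coons and Zucal (2026) showed that the Markov bases used to sample graphs with prescribed degrees and curvature frequencies contain moves of degree at least quadratic in the maximum degree $\Delta$. We ask how this complexity depends on the number $k$ of distinct curvature values, and whether actual graphs need large moves. We prove that in the worst case, both the degree of a primitive move and the number of edges that must be rewired at once are bounded for $k\le 2$, of order $\Delta$ for $k=3$, and of order $\Delta^{k-1}$ for every fixed $k\ge 4$. The case $k=3$ is exceptional because its moves come from cycles on a cylinder. For $k\ge4$ the problem is universal: every nonempty fiber of an integer matrix with $k-2$ rows, with upper bounds on the coordinates, is realized by the joint degree matrices of an ensemble of simple graphs with at most $k$ curvature values.
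\end{abstract}

\section{Introduction}

To decide whether a feature of a network is significant, one compares the network with others that share some of its basic statistics. Such comparisons usually rely on a random walk that rewires a few edges at a time. When only the vertex degrees are fixed, it is enough to exchange two edges in each step. Further constraints can disconnect this walk, which has led to the study of rewirings of several edges at once \cite{TRC,Nishimura}.

The constraint considered here is geometric. Forman's discrete Ricci curvature \cite{Forman} assigns to an edge $vw$ of a graph the number $4-\deg(v)-\deg(w)$. Roost, Devriendt, Zucal and Jost \cite{RDZJ} proposed to explore the graphs with given degrees and curvature frequencies by applying Markov bases \cite{DS} to their joint degree matrices. Coons and Zucal \cite{CZ} found a lattice basis of cubic moves for this problem. They also constructed primitive moves of degree $2(\lfloor\Delta/2\rfloor-1)^2+1$, where $\Delta$ is the maximum degree, and reported computations that suggest exponential growth. For a different constraint, given by a vertex coloring, the moves needed for simple graphs are known to grow with the number of colors \cite{ADP}.

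Two features of the quadratic bound motivate our work. First, the large move of \cite{CZ} involves about $\Delta$ different curvature values, while a cubic move involves three. A move can only be applied to a graph in which all of its curvature values occur. Second, the bound concerns a Lawrence lifting, which allows arbitrary upper bounds on the entries of a joint degree matrix. For graphs these bounds are dictated by the degrees, so a primitive move might never be needed. We therefore ask:
\begin{quote}
\emph{If the curvature takes only $k$ distinct values, how many edges must be rewired at once to reach all graphs with the same degrees and curvature frequencies?}
\end{quote}

We determine the order of this number, in the worst case over simple graphs of maximum degree at most $\Delta$, for every fixed $k$. By Theorem~\ref{thm:main} it is
\[
\text{at most }2\ \text{ for }k\le2,\qquad \Theta(\Delta)\ \text{ for }k=3,\qquad \Theta(\Delta^{k-1})\ \text{ for }k\ge4 .
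\]
The largest degree of a primitive move obeys the same bounds. In particular, quadratic growth occurs for no fixed $k$, and four curvature values already force cubic growth. For each fixed $k\ge5$ there are ensembles in which the joint degree matrix can change, but only by replacing all but an $O(1/\Delta)$ fraction of the edges in a single step. We also give bounds that are uniform in $k\ge4$ when $\Delta/k$ is large. As a by-product, the construction confirms the exponential growth suggested in \cite{CZ} when $k$ is unrestricted.

The jump between three and four values has a topological cause. With three values, the available pairs of degrees unfold to a honeycomb lattice on a cylinder, and a cycle winds around a cylinder at most once. This yields an explicit Markov basis (Theorem~\ref{thm:three}). With $k\ge4$ values, cycles can wind arbitrarily often in $k-2$ independent directions. We use this to encode any system of $k-2$ linear equations in bounded nonnegative integer variables (Theorem~\ref{thm:universal}).

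The model for the last result is the universality theorem of De Loera and Onn for three-way tables \cite{DO}. Our upper bounds for $k\ge4$ adapt two known methods, the Steinitz lemma as used by Eisenbrand, Hunkenschr\"oder and Klein \cite{EHK} and the decomposition into circuits \cite[Chapter~4]{Sturmfels}. Winding invariants are familiar from the study of tilings \cite{STCR}. The main new ingredient is a construction of induced cycles with prescribed winding, which is efficient enough to match the upper bounds.

\subsection*{Organization}
Section~\ref{sec:def} introduces the two quantities that we study and compares them. Section~\ref{sec:upper} decomposes moves into cycles and derives the upper bounds. In Section~\ref{sec:universal} we construct fibers supported on prescribed cycles and prove universality. Section~\ref{sec:growth} contains the lower bounds and the main theorem.

\section{Definitions and notation}\label{sec:def}

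Unless stated otherwise, graphs whose curvature we consider are finite and simple, with no isolated vertices and with maximum degree at most $\Delta$. We write $V_a$ for the set of vertices of degree $a$. Logarithms are natural.

\subsection{Curvature and joint degree matrices}

\begin{definition}
The \emph{curvature} of an edge $vw$ is $4-\deg(v)-\deg(w)$. The \emph{curvature frequencies} of $G$ record the number of edges with each curvature. The \emph{joint degree matrix} (JDM) of $G$ is the vector $J$, indexed by unordered pairs $ab$ with $1\le a,b\le\Delta$, in which $J_{ab}$ counts the edges whose endpoints have degrees $a$ and $b$.
\end{definition}

As in \cite{CZ}, let $B_\Delta$ be the matrix that sends a vector $\bu=(u_{ab})$ to the numbers
\[
d_a(\bu)=u_{aa}+\sum_{b=1}^\Delta u_{ab}\quad(1\le a\le\Delta),\qquad
c_\kappa(\bu)=\sum_{a\le b,\ a+b=\kappa}u_{ab}\quad(2\le\kappa\le2\Delta).
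\]
For a JDM we have $d_a(J)=a|V_a|$, and $c_\kappa(J)$ is the number of edges of curvature $4-\kappa$.

\begin{theorem}[\cite{SP,CDEM}]\label{thm:jdm}
A nonnegative integer vector $J$ is the JDM of a simple graph if and only if all the numbers $n_a=d_a(J)/a$ are integers and
\begin{equation}\label{eq:caps}
J_{ab}\le n_an_b\quad(a\ne b),\qquad J_{aa}\le\binom{n_a}{2}.
\end{equation}
Two simple graphs on the same vertex set, with the same degree at each vertex and the same JDM, are connected by exchanges of two edges that preserve simplicity, the degrees and the JDM.
\end{theorem}

\begin{definition}
The \emph{ensemble} $\cE(G)$ consists of the simple graphs on $V(G)$ that have the same degree as $G$ at every vertex and the same curvature frequencies. The \emph{fiber} $\cF(G)$ is the set of their JDMs.
\end{definition}

If $J$ is the JDM of $G$, then $\cF(G)$ is the set of nonnegative integer vectors $J'$ that satisfy $B_\Delta J'=B_\Delta J$ and \eqref{eq:caps}.

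\subsection{Primitive moves and rewirings}

Write $\bu=\bu^+-\bu^-$ for the decomposition of a vector into its positive and negative parts. We say that $\bv$ is \emph{conformal} to $\bu$ if $\bv^+\le\bu^+$ and $\bv^-\le\bu^-$. A sum is conformal if each term is conformal to the total. A \emph{move} of an integer matrix is a nonzero integer vector in its kernel. It is \emph{primitive} if no other move is conformal to it. Every move is a conformal sum of primitive moves.

The \emph{degree} of a move $\bu$ of $B_\Delta$ is $\deg\bu=\|\bu\|_1/2=\|\bu^-\|_1$. The move \emph{uses the sum} $\kappa$ if $u_{ab}\ne0$ for some pair with $a+b=\kappa$.

\begin{definition}
Let $g(k,\Delta)$ be the largest degree of a primitive move of $B_\Delta$ that uses at most $k$ sums, or $0$ if there is none. An \emph{$r$-rewiring} is a step between two graphs $G',G''$ of the same ensemble with $|E(G')\setminus E(G'')|\le r$. Let $\rho(k,\Delta)$ be the least $r$ such that $r$-rewirings connect $\cE(G)$ for every $G$ with maximum degree at most $\Delta$ and at most $k$ distinct curvature values.
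\end{definition}

The primitive moves lift, with doubled degree, to the unique minimal Markov basis of the Lawrence lifting of $B_\Delta$ \cite[Theorem~7.1]{Sturmfels}. Thus $g$ refines the quantity studied in \cite{CZ}, while $\rho$ measures what graphs require. One inequality between them follows from a balancing step that is standard for JDMs; see \cite{AGM,SP}.

\begin{lemma}\label{lem:rewire}
We have $\rho(k,\Delta)\le\max\{2,\,3g(k,\Delta)\}$.
\end{lemma}

\begin{proof}
Write the difference of two elements of $\cF(G)$ as a conformal sum of primitive moves. Each of them uses at most $k$ sums. Applying them in turn keeps every entry between its initial and final values, so we stay in $\cF(G)$. By Theorem~\ref{thm:jdm}, it now suffices to show the following. If $G'\in\cE(G)$ has JDM $J$ and $J+\bu\in\cF(G)$, then a $(3\deg\bu)$-rewiring takes $G'$ to a graph with JDM $J+\bu$.

Keep the classes $V_a$ of $G'$ fixed. For each pair $ab$, delete $u^-_{ab}$ edges and insert $u^+_{ab}$ edges between $V_a$ and $V_b$. By \eqref{eq:caps} this can be done within simple graphs. The new degrees in $V_a$ still add up to $a|V_a|$, and the error $\sum_a\sum_{v\in V_a}|\deg(v)-a|$ is at most $4\deg\bu$. If the error is positive, some class $V_a$ contains $v,w$ with $\deg(v)>a>\deg(w)$. Then $v$ has a neighbor $x\ne w$ that is not adjacent to $w$. Replacing $vx$ by $wx$ preserves the number of edges between any two classes and lowers the error by $2$. After at most $2\deg\bu$ replacements we have the required graph, and at most $3\deg\bu$ edges have been deleted in total.
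\end{proof}

\section{Moves as sums of cycles}\label{sec:upper}

Fix a set $K$ of $k$ integers. Let $X_K$ be the bipartite graph with \emph{rows} $1,\dots,\Delta$ and \emph{columns} $1,\dots,\Delta$ in which row $a$ is joined to column $b$ when $a+b\in K$. The \emph{color} of this edge is $a+b$. Let $\widetilde B$ be the matrix that sends a vector on the edges of $X_K$ to its row sums, column sums and color sums. The linear map $\be_{(a,b)}\mapsto\be_{ab}$, which we call \emph{folding}, sends $\ker\widetilde B$ into $\ker B_\Delta$.

\begin{lemma}\label{lem:unfold}
Every primitive move $\bu$ of $B_\Delta$ whose sums lie in $K$ is the fold of a primitive move $\widetilde\bu$ of $\widetilde B$ with $\|\widetilde\bu\|_1=\|\bu\|_1$.
\end{lemma}

\begin{proof}
Form a multigraph on $\{1,\dots,\Delta\}$, with loops, that has $u_{ab}^+$ positive and $u_{ab}^-$ negative edges between $a$ and $b$. Since $d_a(\bu)=0$, we may match the positive half-edges at $a$ with the negative ones. This splits the edges into closed trails with alternating signs. Orient each trail. Let a positive edge from $a$ to $b$ contribute $\be_{(a,b)}$, and let a negative edge from $b$ to $a$ contribute $-\be_{(a,b)}$. The total $\widetilde\bu$ has zero row and column sums by alternation, and it has the same color sums as $\bu$. Moreover, $\widetilde\bu^{\pm}$ folds to $\bu^\pm$. A move conformal to $\widetilde\bu$ therefore folds to a move of the same norm conformal to $\bu$, so $\widetilde\bu$ is primitive.
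\end{proof}

The \emph{cycle vector} $\bw$ of an oriented cycle of $X_K$ is $+1$ on the edges traversed from a row to a column and $-1$ on its other edges. It satisfies $\|\bw\|_1\le2\Delta$. Its \emph{color vector} $c(\bw)\in\ZZ^K$ lists its color sums. As the row and column sums of $\bw$ vanish, $c(\bw)$ lies in the lattice
\[
L_K=\Big\{c\in\ZZ^K:\ \sum_{\kappa}c_\kappa=0,\ \ \sum_\kappa\kappa c_\kappa=0\Big\},
\]
which has rank $k-2$ when $k\ge2$. An integer vector with zero row and column sums is a circulation, and hence a conformal sum of cycle vectors. So a primitive move of $\widetilde B$ can be written as
\begin{equation}\label{eq:cycles}
\widetilde\bu=\bw_1+\dots+\bw_M,
\end{equation}
where the vectors $c(\bw_i)$ add up to zero and no nonempty proper subfamily of them does.

\begin{example}
The cubic move $\be_{13}+\be_{23}+\be_{24}-\be_{14}-\be_{22}-\be_{33}$ uses the sums $4,5,6$. It is the fold of the hexagon with edges $(1,3),(3,3),(3,2),(2,2),(2,4),(1,4)$. Their colors are $4,6,5,4,6,5$, so the color vector is zero.
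\end{example}

\subsection{At most three curvature values}

\begin{proposition}\label{prop:two}
Every move of $B_\Delta$ uses at least three sums.
\end{proposition}

\begin{proof}
Let $k=2$. Each color class of $X_K$ is a matching, so the colors on a cycle alternate. Its color vector is then $(h,-h)$ with $h\neq0$, which is impossible as $L_K=0$. So $X_K$ has no cycles, and Lemma~\ref{lem:unfold} gives the claim.
\end{proof}

\begin{theorem}\label{thm:three}
Let $k=3$ and let $\gamma$ generate $L_K$. Every cycle of $X_K$ has color vector $0$, $\gamma$ or $-\gamma$. Every primitive move of $B_\Delta$ with sums in $K$ is the fold of one cycle vector with color vector $0$, or of the sum of two cycle vectors with color vectors $\gamma$ and $-\gamma$. In particular, its entries have absolute value at most $4$, and $g(3,\Delta)\le2\Delta$.
\end{theorem}

\begin{proof}
Let $\mathbb H$ be the graph on the vectors $z\in\ZZ^K$ with coordinate sum $0$ or $1$, with edges $\{z,z+\be_\kappa\}$ of color $\kappa$. Orthogonal projection to the plane of coordinate sum zero draws $\mathbb H$ as the regular hexagonal tiling. The lattice $L_K=\ZZ\gamma$ acts on this drawing by translations.

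Take a cycle of $X_K$ with cycle vector $\bw$, and a row $a_0$ on it. Put $\sigma(z)=\sum_\kappa\kappa z_\kappa$. Send a vertex $z$ of coordinate sum $0$ to the row $a_0-\sigma(z)$, and a vertex of coordinate sum $1$ to the column $\sigma(z)-a_0$. This map preserves colors, and two vertices have the same image exactly when they differ by an element of $L_K$. It identifies $\mathbb H/L_K$ with the component of $a_0$ in the version of $X_K$ whose rows and columns range over $\ZZ$. Hence our cycle is a simple closed curve on the cylinder $\mathbb R^2/\ZZ\gamma$. Its lift starting at $0$ ends at $c(\bw)$, so $c(\bw)$ is $\gamma$ times its winding number. A simple closed curve on a cylinder has winding number $0$ or $\pm1$. The remaining statements follow from \eqref{eq:cycles} and Lemma~\ref{lem:unfold}.
\end{proof}

The nonzero folds described in Theorem~\ref{thm:three} therefore connect every fiber whose curvature values are $4-\kappa$ with $\kappa\in K$.

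\subsection{Four or more curvature values}

We use the Steinitz lemma in the following form \cite{GS}. If vectors of norm at most $R$ in a $d$-dimensional normed space add up to zero, then they can be ordered so that all partial sums have norm at most $dR$.

\begin{proposition}\label{prop:upper}
For $4\le k\le\Delta$ we have
\[
g(k,\Delta)\le\Delta(17\Delta)^{k-2}\qquad\text{and}\qquad g(k,\Delta)\le2k\Delta^2\Big(1+\frac{2\Delta}{k-2}\Big)^{k-2}.
\]
\end{proposition}

\begin{proof}
Put $d=k-2$. We bound $\|\widetilde\bu\|_1/2$ for a primitive move $\widetilde\bu$ of $\widetilde B$. Forgetting two coordinates maps $L_K$ injectively into $\ZZ^d$. Apply the Steinitz lemma, with the $\ell_1$-norm and $R=2\Delta$, to the images of the color vectors in \eqref{eq:cycles}. The $M$ nonempty partial sums are distinct, since no nonempty proper subfamily adds up to zero. Counting the integer points of norm at most $2\Delta d$ gives
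\[
M\le2^d\binom{2\Delta d+d}{d}\le\big(2e(2\Delta+1)\big)^d\le(17\Delta)^d .
\]
This proves the first bound.

For the second, the equations defining $L_K$ show that we may delete two color rows of $\widetilde B$ without changing its kernel. A square submatrix with $j\ge1$ of the remaining color rows has at most $2\Delta+j$ columns, and each column has at most one $1$ in these rows. The other rows belong to the incidence matrix of a bipartite graph, which is totally unimodular. By Laplace expansion, the absolute value of the determinant is at most the product of the numbers of ones in the $j$ color rows. This product is at most $(1+2\Delta/j)^j\le Q$, where $Q=(1+2\Delta/d)^d$. The bound $Q$ also holds when $j=0$.

A \emph{circuit} is a move with minimal support and coprime entries. By Cramer's rule, a circuit has entries of absolute value at most $Q$, and at most $2\Delta+d+1\le4\Delta$ of them are nonzero. The vector $\widetilde\bu$ is a nonnegative rational combination of at most $|E(X_K)|\le k\Delta$ circuits whose signs agree with those of $\widetilde\bu$ \cite[Chapter~4]{Sturmfels}. No coefficient exceeds $1$, because $\widetilde\bu$ is primitive. Hence $\|\widetilde\bu\|_1\le4k\Delta^2Q$.
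\end{proof}

\section{Fibers supported on prescribed cycles}\label{sec:universal}

We now reverse the analysis and construct graphs whose entire fiber is supported on cycles of our choice.

\subsection{Cycle systems}

Fix integers $\ell,N\ge1$ and a set $D$ with $0\in D\subseteq\{0,\dots,N-1\}$.

\begin{definition}
The graph $\Gamma$ has vertices $(x,i)$, with \emph{position} $0\le x<N$ and \emph{layer} $0\le i\le\ell$. For $1\le i\le\ell$, its $i$-th \emph{block} consists of the following edges between layers $i-1$ and $i$. Position $x$ in the even layer is joined to position $y$ in the odd layer if $x-y\in D$, and this edge has \emph{color} $(i,x-y)$. A \emph{cycle system} is a family of vertex-disjoint oriented cycles whose union is an induced subgraph of $\Gamma$.
\end{definition}

The cycle vector of an oriented cycle of $\Gamma$ is $+1$ on the edges traversed from an odd layer to an even layer and $-1$ on its other edges. Its color vector again lists its color sums.

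Let $\Delta\ge(2\ell+1)N$. We identify each vertex of $\Gamma$ with a degree in $\{1,\dots,\Delta\}$ by
\[
(x,i)\longleftrightarrow\begin{cases}2Ni+x+1&\text{if $i$ is even,}\\ 2Ni+N-x&\text{if $i$ is odd.}\end{cases}
\]
An edge $ab$ of color $(i,\delta)$ then satisfies
\begin{equation}\label{eq:kappa}
a+b=\kappa(i,\delta):=2N(2i-1)+N+1+\delta .
\end{equation}
Different colors give different sums, so at most $\ell|D|$ sums occur.

\begin{lemma}\label{lem:face}
Let a cycle system have union $H$ and cycle vectors $\bw_1,\dots,\bw_q$, and let $J$ be a nonnegative integer vector supported on $E(H)$. The nonnegative integer vectors $J'$ with $B_\Delta J'=B_\Delta J$ are exactly the nonnegative vectors
\[
J+\sum_j\xi_j\bw_j\qquad\text{with}\quad\xi\in\ZZ^q,\quad\sum_j\xi_jc(\bw_j)=0 .
\]
Suppose also that all $n_a=d_a(J)/a$ are integers, and that $n_b\ge a$ whenever $a$ and $b$ are adjacent in $H$. Then all of these vectors are JDMs of simple graphs.
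\end{lemma}

\begin{proof}
For a positive integer $a$, put $\lev(a)=\lfloor(a-1)/(2N)\rfloor$. If $a$ and $b$ are vertices of $\Gamma$, then $\lev(a)$ and $\lev(b)$ are their layers, and $\lev(a+b)=\lev(a)+\lev(b)$. The vector
\[
\psi_{ab}=2\lev(a)^2+2\lev(b)^2-\lev(a+b)^2-1
\]
lies in the row span of $B_\Delta$. On pairs of vertices of $\Gamma$ it equals $(\lev(a)-\lev(b))^2-1$, so it vanishes on $E(H)$. Hence $\sum\psi_{ab}J'_{ab}=\sum\psi_{ab}J_{ab}=0$.

Suppose that $J'_{ab}>0$. Then $d_a(J)$, $d_b(J)$ and $c_{a+b}(J)$ are positive. So $a,b\in V(H)$, and $a+b=\kappa(i,\delta)$ for some color. The layers of $a$ and $b$ add up to the odd number $2i-1$, which gives $\psi_{ab}\ge0$. As this holds on the whole support of $J'$, we must have $\psi_{ab}=0$. The layers are therefore $i-1$ and $i$, and \eqref{eq:kappa} shows that $ab$ is an edge of $\Gamma$. Since $H$ is induced, $ab\in E(H)$.

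An integer vector on $E(H)$ has $d_a=0$ for all $a$ exactly when it is an integer combination of the $\bw_j$. It lies in $\ker B_\Delta$ exactly when its color sums vanish as well. This proves the first claim. For the second, $H$ has no loops, and on its edges $J'_{ab}\le d_a(J')=an_a\le n_an_b$. Thus \eqref{eq:caps} holds.
\end{proof}

To find induced cycles of $\Gamma$, we use the graph $Y$ on $\ZZ$ in which $x$ and $y$ are adjacent if $|x-y|\in D\setminus\{0\}$. An oriented cycle of $Y$ contained in $[0,N)$ has a \emph{lift} to each block $i$, defined as follows. Replace an edge $\{y,y+\delta\}$, where $\delta>0$, by the edge joining position $y$ in the odd layer to position $y+\delta$ in the even layer. When two consecutive edges now end at different copies of a position, join these copies by the edge of color $(i,0)$.

The lift of an induced cycle is induced. Indeed, a chord of color $(i,\delta)$ with $\delta\ne0$ would project to a chord in $Y$, and both copies of a position occur only when we have joined them. For $\delta\ne0$, the $(i,\delta)$ entry of the color vector is the number of steps $+\delta$ minus the number of steps $-\delta$. The $(i,0)$ entry is determined because all entries add up to zero.

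\subsection{Induced cycles with a given color vector}

Let $s\ge4$, and put $m=2s-3$ and $P=4m$. We take $D=\{\delta_0,\dots,\delta_{s-1}\}$, where
\begin{equation}\label{eq:D}
\delta_j=4j\quad(0\le j\le s-3),\qquad\delta_{s-2}=m,\qquad\delta_{s-1}=P .
\end{equation}
Note that $\delta_{s-3}=2m-6$, so every element of $D$ other than $P$ is less than $P/2$. Define
\[
\bff^i_j=\be_{(i,\delta_j)}-\be_{(i,0)}\quad(1\le j\le s-1),\qquad
\bv^i_j=P\bff_j^i-\delta_j\bff^i_{s-1}\quad(1\le j\le s-2).
\]
The vectors $\bv^i_j$ are linearly independent.

\begin{example}\label{ex:four}
For $s=4$ we have $D=\{0,4,5,20\}$. In the coordinates of one block, $\bv_1=(-16,20,0,-4)$ and $\bv_2=(-15,0,20,-5)$.
\end{example}

The cycle in the next lemma ascends along a spiral and descends along the multiples of $P$. The residues of the spiral modulo $P$ keep the two strands apart.

\begin{lemma}\label{lem:spiral}
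For every $z\in\ZZ^{s-2}$, the graph $Y$ has an induced oriented cycle of length at least $2\|z\|_1$, contained in $[0,\,3P^2(\|z\|_1+1)]$, whose lift to block $i$ has color vector $\sum_jz_j\bv^i_j$.
\end{lemma}

\begin{proof}
Let $\epsilon_1,\dots,\epsilon_T$ be the following sequence. It begins with
\[
-4,\ -(2m-6),\ -m,\ -m,\ -m,\ -m .
\]
It continues, for $j=1,\dots,s-2$ in turn, with $P|z_j|$ copies of $\operatorname{sgn}(z_j)\delta_j$, and it ends with $4,\ 2m-6$. Thus $T=8+P\|z\|_1$, and the sum of the sequence is divisible by $P$. Put
\[
y_0=2m,\qquad y_t=y_{t-1}+2P+\epsilon_t,\qquad h=y_T+2P+2m,
\]
and let $R_t$ be the path $y_t,\,y_t+P,\,y_t+2P$. Since $P$ divides $h$, the sequence
\begin{equation}\label{eq:spiral}
0,\ m,\ R_0,\ R_1,\ \dots,\ R_T,\ h-m,\ h,\ h-P,\ h-2P,\ \dots,\ P,\ 0
\end{equation}
is a closed walk in $Y$. We check that it has no repeated vertices and no chords.

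First consider the paths $R_t$. The differences between the vertices of $R_t$ and those of $R_{t-1}$ are $\epsilon_t+rP$ with $0\le r\le4$. The case $r=0$ is the edge of the walk. For $r\ge1$ the difference exceeds $P/2$ and is not $P$, so it is not in $D$. Paths whose indices differ by at least $2$ are more than $P$ apart.

Next, every vertex of every $R_t$ is congruent to $2$ modulo $4$ or modulo $m$. Indeed, $y_0,y_1,y_2$ are congruent to $2m,\,2m-4,\,2$ modulo $P$, and $m$ is odd. Each of the following groups of equal steps begins and ends at the residue $2$ modulo $P$, and preserves the residue modulo $4$ or modulo $m$. The last two residues are $6$ and $2m$. On the other hand, no element of $D\cup(-D)$ is congruent to $2$ modulo $4$ or modulo $m$. This is clear except for $\pm4j$ modulo $m$, where it follows from $0<|{\pm2j}-1|\le2s-5<m$. So no vertex of $R_t$ is equal or adjacent to a multiple of $P$.

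Two multiples of $P$ are adjacent only if they are consecutive. Finally, the only other vertices of the walk within distance $P$ of $m$ are $0$, $2m$ and $P$, and $P-m=3m\notin D$. The same argument applies to $h-m$. Hence \eqref{eq:spiral} is an induced cycle.

Its length exceeds $3T$, and it lies in $[0,h]$, where $h\le3P+\frac52PT\le3PT\le3P^2(\|z\|_1+1)$. The first six and last two $\epsilon_t$ cancel against each other and against the four steps $+m$ at the ends of the ascent. So the net number of steps $\delta_j$ is $Pz_j$ for $1\le j\le s-2$. As the walk is closed, the net number of steps $P$ is $-\sum_j\delta_jz_j$. This gives the stated color vector.
\end{proof}

\subsection{Universality}

For a matrix $A$, let $\|A\|$ be the sum of the absolute values of its entries.

\begin{theorem}\label{thm:universal}
Let $k\ge4$, $A\in\ZZ^{(k-2)\times q}$, $b\in\ZZ^{k-2}$ and $\beta\in\mathbb N^q$, and suppose that
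\[
\mathcal P=\{\xi\in\ZZ^q:\ A\xi=b,\ 0\le\xi\le\beta\}
\]
is nonempty. Then there is a simple graph $G$ such that projection to $q$ of the entries of the JDM is a bijection $\cF(G)\to\mathcal P$. The graph $G$ has maximum degree at most $800k^2(\|A\|+q)$ and at most $k$ curvature values, which lie in an interval of length $8k-12$.
\end{theorem}

\begin{proof}
Take $s=k$, $\ell=1$, $N=4P^2(\|A\|+q)$ and $\Delta=3N$. As $P=8k-12$, we have $\Delta\le800k^2(\|A\|+q)$. Apply Lemma~\ref{lem:spiral} to each column of $A$. Translate the resulting cycles so that they lie in $[0,N)$ and are more than $P$ apart. Their lifts $C_1,\dots,C_q$ form a cycle system, and $\sum_j\xi_jc(\bw_j)=0$ if and only if $A\xi=0$.

In each $C_j$ we mark two edges. In the notation of \eqref{eq:spiral}, the edge $e_j^+$ is the lift of the first step of $R_2$, and $e_j^-$ is the lift of the step from $P$ to $0$. Their signs in $\bw_j$ are $+1$ and $-1$. Removing them leaves two paths. Each path contains edges of colors $(1,4)$ and $(1,m)$. Each also contains an edge of color $(1,0)$, at the middle of $R_0$ or of $R_T$. By \eqref{eq:kappa}, a common divisor of the degrees on one of the paths divides both $4$ and $m$. These degrees therefore have greatest common divisor $1$.

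Fix $\xi^0\in\mathcal P$, and give $J$ the value $\xi^0_j$ on $e_j^+$ and $\beta_j-\xi_j^0$ on $e_j^-$. We extend $J$ to the other edges so that $a$ divides $d_a(J)$ for all $a$. Consider one of the paths, with vertices $a_1,\dots,a_r$. Let $J_0,\dots,J_r$ denote the values on the consecutive edges incident to it, of which $J_0$ and $J_r$ are prescribed. The equations $J_{t-1}+J_t=a_tn_t$ can be solved for integers $J_1,\dots,J_{r-1}$ provided that
\[
\sum_{t=1}^r(-1)^{t-1}a_tn_t=J_0+(-1)^{r-1}J_r .
\]
Such integers $n_t$ exist, because $\gcd(a_1,\dots,a_r)=1$. Adding a multiple of $aa'$ to the value on an unmarked edge $aa'$ preserves the divisibility conditions. We may thus assume that all values on unmarked edges are at least $\Delta^2+\max_j\beta_j$. Set $J=0$ outside the cycles.

Every vertex $a$ of the cycles lies on an unmarked edge, so $d_a(J)/a\ge\Delta$. By Lemma~\ref{lem:face}, $J$ is the JDM of a simple graph $G$, and $\cF(G)$ consists of the nonnegative vectors $J+\sum_j(\xi_j-\xi_j^0)\bw_j$ with $\xi\in\ZZ^q$ and $A\xi=b$. Such a vector has the values $\xi_j$ and $\beta_j-\xi_j$ on $e_j^+$ and $e_j^-$. It is nonnegative exactly when $0\le\xi\le\beta$. Projection to $e_1^+,\dots,e_q^+$ is the required bijection, and the statement about curvature follows from \eqref{eq:kappa}.
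\end{proof}

The theorem fails for $k=3$, even with no bound on the degrees. The system $\xi_2=5\xi_1$, $0\le\xi\le(1,5)$ has two solutions. The difference of the elements of a two-element fiber is primitive, and by Theorem~\ref{thm:three} it cannot have an entry equal to $5$.

\section{Growth of moves and rewirings}\label{sec:growth}

Our lower bounds come from cycle systems whose color vectors satisfy a single linear relation. In that case the graph can be written down directly.

\begin{lemma}\label{lem:rankone}
Suppose that the integer relations among the color vectors of a cycle system are the multiples of one vector $\xi\ne0$. Put $\bu=\sum_j\xi_j\bw_j$. Then $g(\ell|D|,\Delta)$ and $\rho(\ell|D|,\Delta)$ are at least $\deg\bu$. Moreover, there is a disjoint union $G$ of complete bipartite graphs, whose JDM is supported on the cycles, such that $|\cF(G)|\ge2$ and any two graphs in $\cE(G)$ with different JDMs share at most $\Delta^3$ edges. The number of edges of $G$ is at least $\deg\bu$.
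\end{lemma}

\begin{proof}
Let $H$ be the union of the cycles. Every move supported on $E(H)$ is an integer multiple of $\bu$, so $\bu$ is primitive. Let $G$ consist of $\lfloor u^-_{ab}/(ab)\rfloor+1$ disjoint copies of $K_{a,b}$ for each edge $ab$ of $H$, and let $J$ be its JDM. Then $u^-_{ab}\le J_{ab}\le u^-_{ab}+\Delta^2$ on $E(H)$, and $J$ vanishes elsewhere. Since $H$ has at most $\Delta$ edges,
\[
\deg\bu\le|E(G)|\le\deg\bu+\Delta^3 .
\]
A copy of $K_{a,b}$ has $a$ vertices of degree $b$, so both parts of Lemma~\ref{lem:face} apply. Hence $J+\bu\in\cF(G)$, and any two elements of $\cF(G)$ differ by an integer multiple of $\bu$. A rewiring preserves the degree of each vertex, so it must delete at least $\deg\bu$ edges if it changes the JDM. It then retains at most $\Delta^3$ edges.
\end{proof}

\begin{proposition}\label{prop:lowerthree}
For $\Delta\ge33$, both $g(3,\Delta)$ and $\rho(3,\Delta)$ are at least $\Delta/12$.
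\end{proposition}

\begin{proof}
Take $D=\{0,1,4\}$, $\ell=1$ and $N=4n+3$, where $n=\lfloor(\Delta-9)/12\rfloor\ge2$. The cycle
\[
0,\ 1,\ 2,\ 6,\ \dots,\ 4n+2,\ 4n+1,\ 4n,\ 4n-4,\ \dots,\ 4,\ 0
\]
is induced in $Y$ and has length $2n+4$. Its lift has color vector zero. Lemma~\ref{lem:rankone} gives the lower bound $n+2\ge\Delta/12$.
\end{proof}

For four or more values we chain cycles together so that each has $n$ times the multiplicity of the one before.

\begin{example}
In Example~\ref{ex:four}, take three cycles with color vectors $n\bv_1$, $n\bv_2-\bv_1$ and $-(n+1)\bv_2$. They fit into $O(n)$ positions. Their relations are generated by $(n+1,\,n(n+1),\,n^2)$. Each cycle has length of order $n$, so the resulting move has degree of order $n^3$.
\end{example}

One block suffices when $k$ is fixed. Several blocks let us reuse positions when $k$ is large.

\begin{proposition}\label{prop:chain}
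Let $s\ge4$, $\ell\ge1$ and $n\ge1$ be integers, and let $\Delta\ge8000s^3\ell n$. With $D$ as in \eqref{eq:D}, there is a cycle system as in Lemma~\ref{lem:rankone} for which $\deg\bu\ge n^{\ell(s-3)+2}$.
\end{proposition}

\begin{proof}
We first describe the cycles that link adjacent blocks. For $1\le i<\ell$ and $1\le j\le s-1$, take the vertices $(0,i)$, $(\delta_j,i)$, $(x,i-1)$ and $(x,i+1)$, where $x=0$ if $i$ is even and $x=\delta_j$ if $i$ is odd. They induce a $4$-cycle. With a suitable orientation its color vector is $\bff_j^{i+1}-\bff_j^i$. We call its translates \emph{bridges}.

List the vectors $\bv^i_j$ block by block, with $j$ increasing in odd blocks and decreasing in even blocks. Denote the list by $\bp_1,\dots,\bp_r$, where $r=\ell(s-2)$. Using Lemma~\ref{lem:spiral} and bridges, choose the following cycles.
\begin{itemize}
\item[(a)] A first cycle with color vector $n\bp_1$, and a last cycle with color vector $-(n+1)\bp_r$.
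\item[(b)] If $\bp_t$ and $\bp_{t+1}$ belong to the same block, a cycle with color vector $n\bp_{t+1}-\bp_t$.
\item[(c)] Otherwise $\bp_t=\bv_j^i$ and $\bp_{t+1}=\bv^{i+1}_j$ for some $i$ and $j$. In this case take two bridges, with color vectors $\bff_j^{i+1}-\bff_j^i$ and $\bff_{s-1}^{i+1}-\bff_{s-1}^i$, and assign them to block $i$.
\end{itemize}

Each block receives at most $s$ cycles. The cycles of block $i$ lie in layers $i-1$, $i$ and $i+1$, and each spans an interval of positions of length at most $3P^2(n+2)\le9P^2n$. Put $N=40sP^2n$, and divide the positions into $4s$ slots of length $10P^2n$. Reserve $s$ slots for each residue class of $i$ modulo $4$, and translate the cycles of block $i$ to the beginnings of different slots of its class. Cycles in different slots are more than $P$ apart. Cycles in the same slot have no equal or adjacent layers. We thus obtain a cycle system, and $(2\ell+1)N\le120\ell sP^2n\le\Delta$ because $P<8s$.

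Now consider a linear relation among the color vectors. The functional
\[
c\longmapsto\sum_{i'\le i}\ \sum_{\delta\in D}\delta\,c_{(i',\delta)}
\]
vanishes on all of them except the two bridges assigned to block $i$, where it takes the values $-\delta_j$ and $-P$. The coefficients of these bridges are therefore $P\theta_t$ and $-\delta_j\theta_t$ for some number $\theta_t$. Together the bridges contribute $\theta_t(\bp_{t+1}-\bp_t)$. So the relation has the form
\[
\theta_0\,n\bp_1+\sum_{t=1}^{r-1}\theta_t(n_t\bp_{t+1}-\bp_t)-\theta_r(n+1)\bp_r=0,
\]
where $n_t=n$ in case (b) and $n_t=1$ in case (c). Since the $\bp_t$ are independent, $\theta_0$ can be chosen freely and determines all other coefficients. Case (b) occurs $\ell(s-3)$ times, which gives
\[
(n+1)\theta_r=n^{\ell(s-3)+1}\theta_0 .
\]
The integer relations thus form a lattice of rank one. In a generator, $\theta_0$ and $\theta_r$ are nonzero integers, so $n^{\ell(s-3)+1}$ divides $\theta_r$. The last cycle has at least $2n$ edges, and hence $\deg\bu\ge n|\theta_r|\ge n^{\ell(s-3)+2}$.
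\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
The quantities $g(k,\Delta)$ and $\rho(k,\Delta)$ satisfy the following bounds.
\begin{itemize}
\item[(i)] If $k\le2$, then $g(k,\Delta)=0$ and $\rho(k,\Delta)\le2$. The JDM of a graph with at most two curvature values is determined by its degrees and curvature frequencies.
\item[(ii)] If $k=3$ and $\Delta\ge33$, then both lie between $\Delta/12$ and $6\Delta$.
\item[(iii)] There are absolute constants $c,C,t_0>0$ with the following property. Let $k\ge4$, suppose that $t=\Delta/k\ge t_0$, and put $\lambda=\min\{k,\log t\}$. Then both lie between
\[
\Big(\frac{c\,t}{\lambda^2}\Big)^{k-1}\qquad\text{and}\qquad(C\lambda t)^{k-1}.
\]
In particular, both are $\Theta(\Delta^{k-1})$ for every fixed $k\ge4$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Lemma~\ref{lem:rewire}, Proposition~\ref{prop:two}, Theorem~\ref{thm:three} and Proposition~\ref{prop:lowerthree}. For (iii), choose $t_0\ge e^8$ such that $t\ge8000\log^2t$ for all $t\ge t_0$.

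If $\lambda=k$, the first bound in Proposition~\ref{prop:upper} gives $g(k,\Delta)\le(17\lambda t)^{k-1}$. Otherwise $t<e^k$, and the second gives
\[
g(k,\Delta)\le2k^3t^2(5t)^{k-2}\le2k^3e^k(5t)^{k-1}.
\]
Together with Lemma~\ref{lem:rewire}, this proves the upper bounds.

For the lower bounds, set
\[
\ell=\Big\lceil\frac{k}{\log t}\Big\rceil,\qquad s=\Big\lfloor\frac k\ell\Big\rfloor,\qquad n=\Big\lfloor\frac{t}{8000\lambda^2}\Big\rfloor\ge1 .
\]
If $\ell=1$, then $s=k\ge4$. If $\ell\ge2$, then $k/\ell>\frac12\log t\ge4$, so again $s\ge4$. Moreover $s\le\lambda$ and $s\ell\le k$, whence $8000s^3\ell n\le\Delta$. Since $s\ell\ge k-\ell+1$, we have
\[
\ell(s-3)+2\ge(k-1)-4(\ell-1).
\]
Finally, $n^{4(\ell-1)}\le t^{4k/\log t}=e^{4k}$. By Proposition~\ref{prop:chain} and Lemma~\ref{lem:rankone}, both quantities are at least $e^{-4k}n^{k-1}$. This has the required form, as $n\ge t/(16000\lambda^2)$.
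\end{proof}

The ensembles behind the lower bound have a stronger property.

\begin{corollary}\label{cor:almostall}
Fix $k\ge5$. For all large $\Delta$ there is a graph $G$ of maximum degree at most $\Delta$, with at most $k$ curvature values lying in an interval of length $8k-12$, for which $|\cF(G)|\ge2$ and the following holds. Any two graphs in $\cE(G)$ with different JDMs share only an $O(\Delta^{4-k})$ fraction of their edges.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:chain} with $s=k$, $\ell=1$ and $n=\lfloor\Delta/(8000k^3)\rfloor$. The graph from Lemma~\ref{lem:rankone} has at least $n^{k-1}$ edges, and two graphs in its ensemble with different JDMs share at most $\Delta^3$ edges.
\end{proof}

With $s=4$, $n=2$ and $\ell=\lfloor\Delta/1024000\rfloor$, the same construction gives moves and necessary rewirings of size at least $2^{\ell+2}$ whenever $\ell\ge1$. So both grow exponentially in $\Delta$ when the number of curvature values is unrestricted. We have made no attempt to optimize the base.

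Our examples use only about one eighth of the integers in their interval of curvatures, and the gaps are what keep the cycles induced. It would be interesting to find the exact exponent for graphs whose curvature is confined to $k$ consecutive integers. We also do not know whether the factors of $\lambda$ in Theorem~\ref{thm:main} are needed.

\end{document}
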